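# Which Data Have Additive Noise in Some Feature Space? Limits of Regression Residuals for Independence Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flaxman, Neill, and Smola test conditional independence by subtracting a regression function and testing the residuals for independence. Their guarantee assumes additive noise, and they extend the regression to kernel feature spaces. We ask when a choice of features can make the noise additive. We allow every Hilbert-valued feature, deterministic or randomized, from which the observation can be recovered.

We give a complete criterion for exponential families with any finite number of parameters, assuming that the support of the covariate-dependent natural parameter has nonempty interior. The residual can be made arbitrarily close to independent of the covariate, in total variation, if and only if a Hankel matrix of normalized cumulants is positive semidefinite. Its rank is then the smallest finite feature dimension in which exact independence is possible, up to one coordinate. Poisson, logistic, and all other nontrivial discrete exponential families fail. So do Gaussian data whose mean and variance vary freely. For binary responses whose mean has small amplitude ε and takes at least three values, the best feature reduces the dependence from order ε to exactly order ε².

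**Key Words and Phrases:** Additive noise model, conditional independence, feature space, exponential family, generalized gamma convolution

## 1. INTRODUCTION

Subtracting a regression function need not remove the influence of a covariate. Consider a count $X$ recorded at a random location $Z$, with

$$X\mid Z\sim\mathrm{Poisson}(e^{\theta(Z)}).$$

The residual $X-\mathbf E[X|Z]$ has a variance that depends on $Z$. Taking square roots first reduces the problem for large counts, but does not eliminate it.

Flaxman et al. [2015] use regression residuals both to pre-whiten spatial and temporal data and to test conditional independence with the Hilbert-Schmidt Independence Criterion (HSIC). Their Theorem 4.1 excludes our example by assuming additive noise. Their Section 4.4, however, carries out regression in the feature space of an arbitrary Mercer kernel. This suggests that the assumption might be met by choosing the features well. Sometimes it can be.

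*Example 1.1.* Given $Z$, let $X$ have density $\frac12(1-\theta^2)e^{\theta x-|x|}$, where $\theta=\theta(Z)\in(-1,1)$. Draw an independent exponential variable $E$ of rate 2. Given $Z$, the variables $X^++E$ and $X^-+E$ are independent exponentials of rates $1-\theta$ and $1+\theta$. Therefore

$$W=\big(\log(X^++E),\ \log(X^-+E)\big)=-\big(\log(1-\theta),\ \log(1+\theta)\big)+\text{noise},$$

with noise independent of $Z$. Nothing has been lost, since $X=e^{W_1}-e^{W_2}$.

We show that, among exponential families, this device and its limits exhaust the possibilities. The sufficient statistic must be a limit of linear combinations of independent Gaussian and gamma variables. For Poisson counts whose intensity ranges over an interval, no feature that retains the count works, even approximately and even in infinite dimension.

## 2. CONTRIBUTIONS

### 2.1. Approach

Let $X$ and $Z$ take values in standard Borel spaces. A *lossless feature* is a variable $W=\psi(X,U)$ in a separable Hilbert space such that $\phi(W)=X$ almost surely for some decoder $\phi$. Here $\psi$ and $\phi$ are Borel, and $U$ is a uniform variable independent of the data. Every injective Borel kernel feature map into such a space qualifies.

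A *residual* is $R=W-h(Z)$ for any Borel function $h$, such as the conditional mean. Define

$$\operatorname{dep}(R)=\mathrm{TV}(P_{R,Z},P_R\otimes P_Z)=\mathbf E\,\mathrm{TV}(P_{R|Z},P_R),\qquad \Delta(X|Z)=\inf_{W,h}\operatorname{dep}(R).$$

Thus $\Delta$ is the dependence that survives the best lossless feature and the best regression. We prove three results.

(1) For an exponential family whose natural parameter has support with nonempty interior, $\Delta=0$ exactly when a matrix $H$ of cumulants is positive semidefinite (Theorem 4.2).

(2) In the same setting, exact independence in $\mathbb R^m$ requires $m\ge\operatorname{rank}H$. When $H$ is positive semidefinite of finite rank, one more coordinate than the rank suffices (Theorem 4.5).

(3) For finite-valued data we construct a feature that replaces a total variation distance by a Kullback-Leibler divergence. For weakly dependent binary data whose mean takes at least three values, it is optimal up to constants (Theorem 4.6).

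Our constructions use the auxiliary variable $U$. Our lower bounds hold with or without it, and all of them come from the fact that translations commute.

### 2.2. Related Work

The closest results are classical. Lindley [1958] and Ferguson [1962], following Dynkin, showed that a one-parameter exponential family that can be transformed into a scalar location family is normal or gamma. Borges and Pfanzagl [1965] reached the same conclusion for one-parameter exponential families generated by an arbitrary transformation group. Here the family need only be a *subset* of the translates of one law, so those theorems do not apply, and Example 1.1 shows that their conclusion fails. The scalar theorem is the rank-one case of Theorem 4.5. We know of no earlier characterization covering vector features or approximate additivity.

The laws in our answer belong to the Thorin class of extended generalized gamma convolutions [Bondesson 1992; Barndorff-Nielsen et al. 2006]. The relation between their cumulants and the moments of their mixing measure is known [Laverny et al. 2021]. What is new is that they are exactly the families that admit additive noise in the limit.

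In causal inference, the post-nonlinear model allows a scalar transformation of the response [Zhang and Hyvärinen 2009], and Peters et al. [2011] study discrete additive noise. Wornbard et al. [2026] develop inference for the dependence between residuals and covariates. We minimize that dependence over representations. For just two distributions, the canonical noise construction of Awan and Vadhan [2023] realizes every nontrivial symmetric trade-off function by a shift. Our obstructions use at least three distributions.

Our results concern full independence of residuals obtained by subtraction. They do not invalidate tests based on residual covariances [Zhang et al. 2017; Shah and Peters 2020; Bergen et al. 2026]. Nor do they apply to quantile residuals [Dunn and Smyth 1996], which use the entire conditional law.

## 3. BACKGROUND

### 3.1. Exponential Families and Cumulants

Let $Q$ be a probability law and $T$ a Borel statistic in $\mathbb R^d$. Put

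$$A(\theta)=\log\int e^{\theta\cdot T}\,dQ,\qquad p_\theta=e^{\theta\cdot T-A(\theta)},\qquad P_\theta=p_\theta Q,$$

and let $\Theta$ be the interior of $\{A<\infty\}$. Replacing $Q$ by $P_{\theta_0}$ moves any $\theta_0\in\Theta$ to the origin, with $A(0)=0$. We call this *recentering*.

The cumulants of $T$ under $P_\theta$ are $\kappa_\alpha(\theta)=\partial^\alpha A(\theta)$. Define the infinite matrix

$$H(\theta)_{\alpha\beta}=\frac{\kappa_{\alpha+\beta}(\theta)}{(|\alpha|+|\beta|-1)!},\qquad \alpha,\beta\in\mathbb N_0^d\setminus\{0\}.$$

Positive semidefiniteness refers to its finite principal submatrices, and its rank is the supremum of their ranks.

After recentering, define a linear functional on polynomials in $\lambda\in\mathbb R^d$ without constant term by

$$\Lambda(\lambda^\alpha)=\kappa_\alpha(0)/(|\alpha|-1)!.$$

Then $H(0)$ is the matrix of the quadratic form $p\mapsto\Lambda(p^2)$, and near the origin

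$$A(\theta)=\sum_{n\ge1}\frac{\Lambda((\lambda\cdot\theta)^n)}{n}.\tag{1}$$

Since $A$ is analytic, Cauchy's estimates bound $|\Lambda(\lambda^\alpha)|$ by an exponential in $|\alpha|$.

### 3.2. Tools

**Moments** [Berg and Maserick 1984]. Suppose a linear functional $\ell$ on polynomials satisfies $\ell(p^2)\ge0$ for all $p$, and $|\ell(\lambda^\alpha)|\le CK^{|\alpha|}$. Then $\ell$ is integration against a unique finite positive measure on $[-K,K]^d$.

**Randomization** [Kallenberg 2002, Chapter 6]. For variables $X,V$ in standard Borel spaces, an extension of the probability space carries a uniform variable $U'$, independent of $V$, such that $X$ is almost surely a Borel function of $(V,U')$. Also, any conditional law can be sampled using an independent uniform variable.

Finally, for any law $\pi$, the triangle inequality and convexity give

$$\operatorname{dep}(R)\le2\,\mathbf E\,\mathrm{TV}(P_{R|Z},\pi).\tag{2}$$

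## 4. THEORETICAL DEVELOPMENT

### 4.1. Residual Dependence and the Validity of Tests

We first explain why $\Delta$ governs testing by regression followed by an independence test.

**PROPOSITION 4.1.** *Let $X\perp\!\!\!\perp Y\mid Z$, and form residuals $R$ of $X$ and $R'$ of $Y$ with independent auxiliary variables. Then*

$$\mathrm{TV}(P_{R,R'},P_R\otimes P_{R'})\le\operatorname{dep}(R).$$

*If $X$ and $Y$ have the same conditional law and the same $\psi,h$ are used for both, then $R\perp\!\!\!\perp R'$ if and only if $\operatorname{dep}(R)=0$.*

PROOF. Since $R\perp\!\!\!\perp R'\mid Z$, the inequality follows by passing $Z$ through the kernel $P_{R'|Z}$. In the symmetric case, $\operatorname{Cov}(f(R),f(R'))=\operatorname{Var}\mathbf E[f(R)|Z]$ for every bounded Borel $f$. So independence of $R$ and $R'$ forces independence of $R$ and $Z$. □

Hence, if $\Delta>0$, the symmetric case is a true null hypothesis under which the residuals are dependent for every fixed lossless feature and regression function. Any consistent independence test applied to iid copies of them rejects with probability tending to one.

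### 4.2. Which Exponential Families Admit Additive Noise

We make two assumptions in Sections 4.2 and 4.3.

**Exponential Family.** The law of $X$ given $Z$ is $P_{\theta(Z)}$, where $\theta(Z)\in\Theta$.

**Rich Covariate.** The support of the law of $\theta(Z)$ has nonempty interior in $\mathbb R^d$.

**THEOREM 4.2.** *Under these assumptions, the following are equivalent.*

*(i) $\Delta(X|Z)=0$.*

*(ii) $H(\theta)$ is positive semidefinite for some $\theta\in\Theta$.*

*(iii) After recentering, for all $\theta\in\Theta$,*

$$A(\theta)=c\cdot\theta+\tfrac12\theta^\top\Sigma\theta+\int\big(-\log(1-\lambda\cdot\theta)-\lambda\cdot\theta\big)\,\rho(d\lambda).\tag{3}$$

*Here $\Sigma$ is positive semidefinite, and $\rho$ is a positive measure on $\mathbb R^d\setminus\{0\}$ with bounded support and $\int|\lambda|^2d\rho<\infty$. For each $\theta\in\Theta$, it satisfies $\sup_{\lambda\in\operatorname{supp}\rho}\lambda\cdot\theta<1$.*

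*In this case every $H(\theta)$ is positive semidefinite, of rank $r=\operatorname{rank}\Sigma+\#\operatorname{supp}\rho$.*

The criterion does not involve the function $\theta(\cdot)$. For $d=1$, the first $2\times2$ minor gives the necessary condition

$$\text{excess kurtosis of }T\ \ge\ \tfrac32\,(\text{skewness of }T)^2.\tag{4}$$

The main work is to show that (i) implies (ii). Features have no regularity, and a minimizing sequence of them need not converge. We therefore keep only the values of the decoder along a lattice of translations. This compactness device is borrowed from the correspondence principle of Furstenberg [1977].

Recenter, and let $B$ be an open ball about $0$ with closure in $\Theta$. Let $D\ni0$ be a countable dense subset of $B$. Let $\mathbb G$ be the free abelian group with generators $e_a$, $a\in D\setminus\{0\}$. Put $e_0=0$, and write $|v|=\sum_a|v_a|$ for $v=\sum_av_ae_a$. Translation of a measure by a vector $g$ is denoted $\tau_g$.

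**LEMMA 4.3.** *Let $\nu_{n,a}$ be the law of a lossless feature $W_n$ when $X\sim P_a$. Suppose vectors $g_n(a)$, with $g_n(0)=0$, satisfy*

$$\mathrm{TV}(\nu_{n,a},\tau_{g_n(a)}\nu_{n,0})\to0\quad\text{for every }a\in D.$$

*Then there are random variables $L(v)\in\mathbb R$ and $t(v)\in\mathbb R^d$, $v\in\mathbb G$, with $L(0)=0$ and*

$$\mathbf Ee^{L(v)}=1,\qquad L(v-e_a)-L(v)=a\cdot t(v)-A(a),\qquad \mathbf E\,t(e_a)=\nabla A(a).\tag{5}$$

*If $W_n$ and $g_n=g$ do not depend on $n$, then also $L(v)=0$ whenever $\sum_av_ag(a)=0$.*

PROOF. Identify the sample space of $X$ with a Borel subset of $[0,1]$, extending $T$ by zero. On the compact metrizable space $\Omega=[0,1]^{\mathbb G}$, define shifts $(S^v\omega)_u=\omega_{u+v}$. With $\phi_n$ the decoder, put

$$\Phi_n(w)_u=\phi_n\Big(w+\sum_au_ag_n(a)\Big).$$

Let $\mu_n$ be the image of $\nu_{n,0}$ under $\Phi_n$. Losslessness gives $\nu_{n,a}=p_a(\phi_n)\nu_{n,0}$, whose image is $p_a(\omega_0)\mu_n$. The image of $\tau_{g_n(a)}\nu_{n,0}$ is $S^{e_a}\mu_n$. The total variation distance between these images tends to zero.

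Pass to a subsequence with weak limit $\mu$. The coordinate $\omega_0$ has law $Q$ under every $\mu_n$ and under $\mu$. Approximating $p_a$ in $L^1(Q)$ by continuous functions therefore shows that $p_a(\omega_0)\mu_n\to p_a(\omega_0)\mu$ weakly. Thus

$$S^{e_a}\mu=p_a(\omega_0)\mu.\tag{6}$$

Since $p_a>0$, all shifts of $\mu$ are equivalent. Set $L(v)=\log(dS^{-v}\mu/d\mu)$ and $t(v)=T(\omega_v)$. The first identity in (5) is immediate. Applying $S^{-v}$ to (6) gives the second. By (6), $\omega_{e_a}$ has law $P_a$ under $\mu$, which gives the third.

For a constant sequence, $\sum_av_ag(a)=0$ implies $S^v\Phi=\Phi$. Then $S^v\mu=\mu$ and $L(v)=0$. □

Next we encode (5) by rational functions of an indeterminate $\lambda\in\mathbb R^d$. Put

$$x_a=1-\lambda\cdot a,\qquad f_v=\prod_ax_a^{-v_a}.$$

The span of the $f_v$ consists of all functions $p/(x_{a_1}\cdots x_{a_k})$ with $p$ a polynomial and $a_j\in D$. We use the norm $\|Y\|=\inf\{s>0:\mathbf Ee^{|Y|/s}\le2\}$, which dominates a constant multiple of the $L^2$ norm.

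**LEMMA 4.4.** *Given $L(0)=0$ and (5), there is a random linear functional $N$ on this span such that*

$$N(f_v)=-L(v)+\sum_av_aA(a),\qquad N(\lambda_if_v)=t_i(v).\tag{7}$$

*There is also a ball $B_0$ about $0$ with the following property. If $f=p/(x_{a_1}\cdots x_{a_k})$ with $a_j\in D\cap B_0$, then $\|N(f)\|<\infty$, and $N$ may be applied termwise to the Taylor series of $f$, with absolute convergence in norm. The same $B_0$ works if $D$ is enlarged within $B$.*

PROOF. Fix a simplex with vertices $b_0,\dots,b_d\in D$ and with $0$ in its interior.

*Step 1: linearity.* Write $M(v)=-L(v)+\sum_av_aA(a)$. By (5), almost surely for all $v$ and $a$,

$$M(v-e_a)=M(v)-a\cdot t(v).\tag{8}$$

For fixed $w$, the function $(a_1,\dots,a_n)\mapsto M(w-\sum_je_{a_j})$ is therefore symmetric and affine in each argument. Expanding in barycentric coordinates extends it to such a function on $(\mathbb R^d)^n$.

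Every symmetric multi-affine function is a linear combination of the coefficients of $\prod_j(1-\lambda\cdot a_j)$. Indeed, up to sign these coefficients are the sums over permutation orbits of multi-affine monomials. (This is the polar form principle; see Ramshaw [1989].) Hence $M(w-\sum_je_{a_j})$ is a linear function of the polynomial $\prod_jx_{a_j}$.

Any finite collection of elements $v\in\mathbb G$ can be written as $w-\sum_{j\le n}e_{a_j}$ with common $w$ and $n$, padding with $a_j=0$. Then $f_v=f_w\prod_jx_{a_j}$, so every linear relation among the $f_v$ holds among the $M(v)$. Thus $N(f_v)=M(v)$ defines a linear functional. Since $f_{v-e_a}=(1-\lambda\cdot a)f_v$, equation (8) gives the second part of (7).

*Step 2: growth.* By (5),

$$\mathbf Ee^{-N(f_v)}=\exp\Big(-\sum_av_aA(a)\Big).\tag{9}$$

As $A$ is bounded on $B$, Jensen's inequality bounds the negative part: $\|N(f_v)^-\|\le C(1+|v|)$.

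Choose a ball $B'$ about $0$ on which all barycentric coordinates are at least some $\delta>0$. For any affine function $\Psi$ and any $a\in B'$,

$$\delta\sum_i\Psi(b_i)^+\le|\Psi(a)|+\sum_i\Psi(b_i)^-.$$

Consequently, for $a,a'\in B'$,

$$|\Psi(a')|\le\sum_i|\Psi(b_i)|\le\delta^{-1}|\Psi(a)|+2\delta^{-1}\sum_i\Psi(b_i)^-.$$

Apply this to $\Psi(b)=M(w-e_b)$, with $w=v$ or $w=v+e_a$, comparing its values at $0$ and $a$. For $a\in D\cap B'$ we obtain

$$\|N(f_{v\pm e_a})\|\le\delta^{-1}\|N(f_v)\|+C'(1+|v|).$$

Starting from $N(1)=0$, induction bounds $\|N(f_v)\|$ exponentially in $|v|$ for $v$ supported on $D\cap B'$. Each $\lambda_i$ is a fixed linear combination of functions $x_a$ with $a\in D\cap B'$. So there is a constant $K$ such that

$$\Big\|N\Big(\frac{\lambda^\alpha}{x_{a_1}\cdots x_{a_k}}\Big)\Big\|\le K^{|\alpha|+k}\qquad(a_j\in D\cap B').\tag{10}$$

This constant depends only on $A$, $B$, $B'$, and finitely many chosen points of $D$.

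*Step 3: expansion.* Take $B_0\subset B'$ on which $K\|a\|_1\le1/2$. Truncating each geometric series $1/x_{a_j}$ after $n$ terms replaces $f$ by $f\prod_j(1-(\lambda\cdot a_j)^n)$. By (10), this changes $N(f)$ by $O(2^{-n})$ in norm. The case $k=0$ of (10) gives absolute convergence. □

PROOF OF THEOREM 4.2. We prove three implications and then compute the rank.

**(i) implies (ii).** Choose residuals $R_n=W_n-h_n(Z)$ with $\operatorname{dep}(R_n)\le2^{-n}$. Then $\mathrm{TV}(P_{R_n|Z=z},P_{R_n})\to0$ for almost every $z$. The parameters of these $z$ are dense in a ball. Recenter at one of them in that ball, and choose $B$ and $D$ so that each $a\in D$ is the parameter of such a point $z_a$. Lemma 4.3 applies with $g_n(a)=h_n(z_a)-h_n(z_0)$, and Lemma 4.4 supplies $N$.

For $a\in D\cap B_0$, equations (5) and (7) give

$$a\cdot\nabla A(a)=\mathbf EN\Big(\frac{\lambda\cdot a}{x_a}\Big)=\sum_{n\ge1}\mathbf EN((\lambda\cdot a)^n).$$

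Convergent power series that agree on a dense set have the same coefficients. Comparison with (1) therefore yields

$$\mathbf EN(\lambda^\alpha)=\Lambda(\lambda^\alpha)\qquad(\alpha\ne0).\tag{11}$$

Now fix $a,b\in D\cap B_0$. Applying $N$ entrywise, put

$$Y=N(\lambda/x_a),\qquad Y'=N(\lambda/x_b),\qquad J=N\big(\lambda\lambda^\top/(x_ax_b)\big).$$

When $a-u$ and $b-u'$ belong to $D$, take $v=e_a-e_{a-u}+e_b-e_{b-u'}$. Then $f_v=(1+\lambda\cdot u/x_a)(1+\lambda\cdot u'/x_b)$, and (9) becomes

$$\log\mathbf E\exp(-u\cdot Y-u'\cdot Y'-u^\top Ju')=A(a-u)-A(a)+A(b-u')-A(b).$$

All entries of $Y,Y',J$ have finite norm, so the left side is smooth near $(u,u')=0$. By density the identity holds in a neighborhood of that point. The mixed derivative in $u,u'$ of the right side vanishes. Hence

$$\operatorname{Cov}(Y,Y')=\mathbf EJ.$$

Expand both sides in $a$ and $b$ by Lemma 4.4 and compare coefficients. The same multinomial factors appear on each side, so (11) gives

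$$\operatorname{Cov}\big(N(\lambda^\alpha),N(\lambda^\beta)\big)=\mathbf EN(\lambda^{\alpha+\beta})=H(0)_{\alpha\beta}\qquad(\alpha,\beta\ne0).$$

Thus $H(0)$ is a covariance matrix.

**(ii) implies (iii).** This is a moment problem. Recenter at the given point. For each linear form $q$, the functional $p\mapsto\Lambda(q^2p)$ satisfies the hypotheses of the moment theorem. Let $\sigma_q$ be its representing measure. Put $\sigma=\sum_i\sigma_{\lambda_i}$, and define $\rho=|\lambda|^{-2}\sigma$ away from the origin.

The measures $|\lambda|^2\sigma_q$ and $q^2\sigma$ have equal moments, so $\sigma_q=q^2\rho$ away from the origin. For $q=\lambda\cdot\theta$, the quantity

$$\sigma_q(\{0\})=\Lambda(q^2)-\int q^2d\rho$$

is a nonnegative quadratic form in $\theta$. Call it $\theta^\top\Sigma\theta$. Then

$$\Lambda(q^n)=\int q^n\,d\rho+\mathbf 1_{n=2}\,\theta^\top\Sigma\theta\qquad(n\ge2).\tag{12}$$

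Substitution into (1) proves (3) near the origin.

Fix any $\theta\in\Theta$, and let $\chi$ be the image of $\sigma_q$ under $q=\lambda\cdot\theta$. For large $|\zeta|$,

$$\int\frac{\chi(dy)}{\zeta-y}=\theta\cdot\nabla A(\theta/\zeta)-c\cdot\theta.$$

For some $\epsilon>0$, the right side is real on $(1-\epsilon,\infty)$ and analytic in a complex neighborhood of that half-line. The identity theorem and Stieltjes inversion show that $\chi$ has no mass there. Thus $\lambda\cdot\theta\le1-\epsilon$ on the support of $\rho$. Both sides of (3) are now analytic along the segment from $0$ to $\theta$, so they agree at $\theta$.

**(iii) implies (i).** We split the statistic into independent pieces for which it is sufficient, as in data thinning [Dharamshi et al. 2025].

Choose finitely supported measures $\rho_n$, carried by $\operatorname{supp}\rho$, such that $|\lambda|^2\rho_n\to|\lambda|^2\rho$ weakly on that set. The integrand in (3), divided by $|\lambda|^2$, is bounded and continuous there. The corresponding functions $A_n$ therefore converge to $A$ on $\Theta$.

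Write $\rho_n=\sum_jk_j\delta_{\lambda^{(j)}}$. Take independent variables $\Gamma\sim\mathcal N(0,\Sigma)$ and $G_j\sim\mathrm{Gamma}(k_j,1)$, and set

$$T_n=c+\Gamma+\sum_j\lambda^{(j)}(G_j-k_j),\qquad V_n=\big(\Gamma,(\log G_j)_j\big).$$

Then $T_n$ is a function of $V_n$ and has cumulant generating function $A_n$. Tilting by $e^{\theta\cdot T_n-A_n(\theta)}$ shifts $\Gamma$ and rescales each $G_j$. It translates the law of $V_n$ by

$$g_n^*(\theta)=\big(\Sigma\theta,\ (-\log(1-\lambda^{(j)}\cdot\theta))_j\big).\tag{13}$$

Convergence of moment generating functions gives weak convergence of $T_n$ to the law of $T$ under $Q$. By Skorokhod's representation and conditional sampling, we can place $X\sim Q$ and all the $V_n$ on one probability space with $T_n\to T(X)$ almost surely. Adjoin uniform variables $U_n'$, each independent of $V_n$, such that $X$ is a function of $W_n=(V_n,U_n')$.

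Sampling $W_n$ from its conditional law given $X$ defines a lossless feature. When $X\sim P_\theta$, its law is obtained by tilting this probability space by $p_\theta(X)$. Tilting by $e^{\theta\cdot T_n-A_n(\theta)}$ instead would translate its law exactly by $(g_n^*(\theta),0)$. The two densities have mean one, and the second converges almost surely to the first. By Scheffé's lemma it converges in $L^1$.

Take $h_n(Z)=(g_n^*(\theta(Z)),0)$. Equation (2) and dominated convergence give $\operatorname{dep}(W_n-h_n(Z))\to0$.

**The rank.** Differentiating (3) shows that the quadratic form of $H(\theta)$ is

$$p\mapsto\nabla p(0)^\top\Sigma\nabla p(0)+\int p\Big(\frac{\lambda}{1-\lambda\cdot\theta}\Big)^2\rho(d\lambda).$$

The map $\lambda\mapsto\lambda/(1-\lambda\cdot\theta)$ is injective and nonzero on the support. A polynomial vanishing at $0$ can have any gradient there and any values at finitely many other points. The rank formula follows. □

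### 4.3. The Dimension of the Feature Space

Call a lossless feature *exactly additive* if $W-h(Z)$ is independent of $Z$ for some $h$.

**THEOREM 4.5.** *Under the same two assumptions, an exactly additive feature in $\mathbb R^m$ exists only if $H$ is positive semidefinite of rank at most $m$. Conversely, if $H$ is positive semidefinite of finite rank $r$, one exists in $\mathbb R^{r+1}$, with $h(Z)=\mathbf E[W|Z]$. If $T$ is also injective, one exists in $\mathbb R^r$.*

PROOF. For the converse, use the preceding construction with $\rho_n=\rho$ and $T_n=T(X)$. The two tilts coincide, and $V_n$ lies in a space of dimension $r$. The feature is integrable, so its shift equals its conditional mean up to a constant. If $T$ is injective, $V_n$ determines $X$ and the uniform coordinate can be dropped.

Now let $W\in\mathbb R^m$ be exactly additive, and let $\nu_\theta$ be its law when $X\sim P_\theta$. Recenter as in the proof of Theorem 4.2, which gives (3). On a dense subset of a ball $B$, we have $\nu_\theta=\tau_{g(\theta)}\nu_0$.

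The laws $\nu_\theta$ are continuous in total variation. If translates of a probability law on $\mathbb R^m$ converge weakly, their translation vectors converge: tightness bounds them, and no probability law is invariant under a nonzero translation. Hence $g$ extends continuously to $B$, with $\nu_\theta=\tau_{g(\theta)}\nu_0$ throughout.

Shrink the ball $B_0$ of Lemma 4.4 so that $\sum_i|\lambda_ia_i|\le1/2$ for $a\in B_0$ and $\lambda\in\operatorname{supp}\rho$. Suppose points of $B_0$ satisfy

$$\sum_{j=1}^kg(a_j)=\sum_{j=1}^kg(b_j).\tag{14}$$

Add these points to $D$, and put $v=\sum_j(e_{a_j}-e_{b_j})$ and $s=\sum_j(a_j-b_j)$. Lemma 4.3 gives $L(v)=0$. Applying $\Lambda$ termwise and using (1), (7), (11), and (12),

$$0=-\mathbf EL(v)=\Lambda(f_v-1-\log f_v)=\tfrac12s^\top\Sigma s+\int(f_v-1-\log f_v)\,d\rho.$$

Both terms are nonnegative. Therefore $\Sigma s=0$, and $f_v=1$ on the support of $\rho$.

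Choose any $l$ distinct support points, and form $g^*$ from them as in (13). Its values lie in $\operatorname{range}\Sigma\times\mathbb R^l$. Let $k$ be the dimension of this space. We have shown that (14) implies $\sum_jg^*(a_j)=\sum_jg^*(b_j)$.

No nonzero linear functional on this space is constant on $g^*(B_0)$. Indeed, along a generic line the derivatives of the logarithms have distinct poles, so their coefficients must vanish. The linear part must then vanish too.

We can therefore choose $a_1,\dots,a_k\in B_0$ and directions $u_j$ such that the derivatives $\partial_{u_j}g^*(a_j)$ form a basis. By the inverse function theorem, $y\mapsto\sum_jg^*(a_j+y_ju_j)$ is injective near $0\in\mathbb R^k$. So is the continuous map $y\mapsto\sum_jg(a_j+y_ju_j)$ into $\mathbb R^m$. Invariance of domain gives $k\le m$. Taking the supremum over $l$ proves $r\le m$. □

### 4.4. How Much Dependence Remains for Discrete Data

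When $\Delta>0$, a good feature can still help. The next result does not need the two assumptions of Section 4.2.

**THEOREM 4.6.** *(a) If $X$ takes finitely many values, each with positive conditional probability, then*

$$\Delta(X|Z)\le2\,\mathbf E\,\mathrm{KL}(P_X\,\|\,P_{X|Z}).$$

*(b) Let $X\in\{-1,1\}$ and $m(Z)=\mathbf E[X|Z]$, with $|m|\le1/2$. Let $\eta$ be the smallest pairwise distance among three independent copies of $m(Z)$. Then*

$$\tfrac1{872}\,\mathbf E\eta^2\le\Delta(X|Z)\le\tfrac83\operatorname{Var}m(Z).$$

In particular, let $m=\varepsilon m_*$, where $m_*(Z)$ is bounded and its law is not concentrated on two points. As $\varepsilon\to0$, the dependence of $X$ itself on $Z$ has order $\varepsilon$, while $\Delta\asymp\varepsilon^2$.

The expectation in (a) is the lautum information of Palomar and Verdú [2008]. The construction is inspired by the Gumbel-max trick and by the piecewise exponential densities that arise for moment measures [Cordero-Erausquin and Klartag 2015].

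PROOF. **Part (a).** Write $Q=P_X$. Work with vectors indexed by the values of $X$, modulo constant vectors. On this Euclidean space consider the density

$$\pi(w)=C\exp\big(Q\cdot w-\max_xw_x\big),$$

and let $\phi(w)=\arg\max_xw_x$. On the cone $\{\phi=x\}$, the gaps $w_x-w_y$ are independent exponentials of rates $Q(y)$. The mass of this cone is proportional to $\prod_{y\ne x}Q(y)^{-1}$, with the same Jacobian for each $x$. It therefore equals $Q(x)$.

Draw $W$ from $\pi$ conditioned on $\{\phi=X\}$. This feature is lossless. With $\ell_z(x)=\log(P(x|z)/Q(x))$, its density given $Z=z$ is $\pi(w)e^{\ell_z(\phi(w))}$.

Take $h(z)=\ell_z$. At a point $w$, with $x=\phi(w+\ell_z)$, the residual has conditional density

$$C\exp\big(Q\cdot w+Q\cdot\ell_z-w_x\big)\ \ge\ \pi(w)\,e^{-\mathrm{KL}(Q\|P_{X|z})}.$$

Thus $\mathrm{TV}(P_{R|z},\pi)\le\mathrm{KL}(Q\|P_{X|z})$, and (2) proves (a).

**Part (b).** The upper bound follows from (a), since

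$$\mathrm{KL}(P_X\|P_{X|z})\le\chi^2(P_X\|P_{X|z})=\frac{(m(z)-\mathbf Em(Z))^2}{1-m(z)^2}.$$

For the lower bound, fix any lossless feature and any $h$. Take $z_0,z_1,z_2$ whose means $m_0,m_1,m_2$ have smallest gap $\eta>0$. Let $\nu$ be the law of $W$ given $z_0$. Its law given $z_i$ is $r_i(\phi)\nu$, where

$$r_i(x)=\frac{1+m_ix}{1+m_0x}\in[1/3,3].$$

Put $g_i=h(z_i)-h(z_0)$ and $\phi_i(w)=\phi(w-g_i)$. Let $\delta_i=2\,\mathrm{TV}(P_{R|z_i},P_{R|z_0})$. This is the total mass of $|\tau_{g_i}\nu-r_i(\phi)\nu|$.

In the same norm, $\tau_{g_2}\tau_{g_1}\nu$ is within $\delta_1+3\delta_2$ of $r_1(\phi_2)r_2(\phi)\nu$. Translating in the opposite order gives the same measure, so

$$\int\big|r_1(\phi_2)r_2(\phi)-r_2(\phi_1)r_1(\phi)\big|\,d\nu\le4(\delta_1+\delta_2).$$

Let $\gamma_i=\operatorname{artanh}m_i-\operatorname{artanh}m_0$. The logarithm of the ratio of the two products is $\gamma_1(\phi_2-\phi)-\gamma_2(\phi_1-\phi)$. Where $\phi_1\ne\phi$, its absolute value is $2|\gamma_2|$ or $2|\gamma_1-\gamma_2|$, and hence at least $2\eta$. Both products are at least $1/9$. Therefore

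$$\nu(\phi_1\ne\phi)\le18(\delta_1+\delta_2)/\eta.$$

On the other hand, translation must change enough decoded values to move the mean:

$$\eta\le|m_1-m_0|=\Big|\int\phi\,r_1(\phi)\,d\nu-\int\phi_1\,d(\tau_{g_1}\nu)\Big|\le\delta_1+6\,\nu(\phi_1\ne\phi).$$

Together these give $\eta^2\le109(\delta_1+\delta_2)$, which also holds when $\eta=0$. Average over independent $z_0,z_1,z_2$ and use $\mathbf E\delta_i\le4\operatorname{dep}(R)$. □

## 5. EXAMPLES

Throughout this section the covariate is rich in the sense of Section 4.2.

### 5.1. Count and Textual Data

A Poisson variable has excess kurtosis equal to its squared skewness. This violates (4), so $\Delta>0$ for the counts of Section 1.

More generally, suppose (3) holds and $u\cdot T$ is not constant. Analytic continuation gives

$$|\mathbf E_Qe^{isu\cdot T}|^2=\exp\Big(-s^2u^\top\Sigma u-\int\log\big(1+s^2(\lambda\cdot u)^2\big)\,d\rho\Big)\longrightarrow0\qquad(s\to\infty).$$

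Hence $u\cdot T$ has no atoms. It follows that $\Delta>0$ for every exponential family with nonconstant $T$ on a countable sample space. This includes logistic and multinomial regression, and log-linear models for strings, graphs, and digital images.

### 5.2. Gaussian Data

Let $X\mid Z\sim\mathcal N(b\,s(Z),s(Z))$, with $b$ constant. This is the family generated by $Q=\mathcal N(b,1)$ and $T=x^2$. Here $\Lambda(\lambda^n)=2^{n-1}(1+nb^2)$, so the first $2\times2$ minor of $H$ is $-16b^4$. Thus $\Delta>0$ whenever $b\ne0$. The same minor occurs for $T=(x,x^2)$, which rules out freely varying mean and variance.

The multivariate criterion cannot be checked one direction at a time. Take

$$Q=\mathcal N(0,I_2),\qquad T=\big((x_1^2-x_2^2)/2,\ x_1x_2\big).$$

Along any line of parameters, the statistic is a quadratic form in a centered Gaussian pair. It is therefore a combination of at most two independent gamma variables, and the line admits an exactly additive feature.

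For the full family, $A(\theta)=-\frac12\log(1-|\theta|^2)$. Equation (1) gives

$$\Lambda(\lambda_1^{2k})=1,\qquad\Lambda(\lambda_1^2\lambda_2^2)=\tfrac13,\qquad\Lambda(\lambda_1^4\lambda_2^2)=\tfrac15.$$

For $p=\lambda_1^3-\lambda_1$, we get $\Lambda(p^2)=0$ but $\Lambda(p\,\lambda_1\lambda_2^2)=-2/15$. This contradicts the Cauchy-Schwarz inequality for a positive semidefinite form. Hence $\Delta>0$.

### 5.3. Skewed Continuous Data

In Example 1.1, $\rho=\delta_1+\delta_{-1}$, so two coordinates are necessary. Likewise, the family generated by a sum of $r$ independent gamma variables with distinct scales requires exactly $r$ coordinates.

For the inverse Gaussian family, $A(\theta)=1-\sqrt{1-2\theta}$ and

$$\Lambda(\lambda^n)=2^{-(n-1)}\binom{2n-2}{n-1}=\int_0^2\frac{\lambda^{n-1}\,d\lambda}{\pi\sqrt{\lambda(2-\lambda)}}.$$

Thus $H$ is positive semidefinite of infinite rank. Finite-dimensional features make the residual dependence arbitrarily small, but none makes it zero.

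## 6. CONCLUSION

We determined how far a change of features can extend the additive noise assumption, for exponential families with a rich covariate. It extends from the classical normal and gamma cases to their convolutions and limits, and no further. One matrix of cumulants decides whether the dependence can be removed and, up to one coordinate, how many dimensions exact removal takes.

Two questions remain. When the rank is infinite, we have not determined whether an infinite-dimensional feature always attains the infimum. When $\Delta>0$, our general proof uses compactness, and we have explicit lower bounds only for binary responses.
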